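# Minimax bias and the canonical definition of shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shape matrices are normalized scatter matrices. Among the possible normalizations, only the one based on the determinant makes elliptical families adaptive in the sense of Fisher information. We show that this normalization has an exact and global counterpart in robustness. When the centre is known, the minimax bias for shape under Huber contamination is determined, in every dimension and for every loss, by volumes of unions of concentric ellipsoids. Specifying the scale and the radial density leaves this bias unchanged, for all losses and all contamination levels ε < 1/2, if and only if the normalization is the determinant and the radial density is non-increasing. For each ε, one equivariant functional of the directions therefore has minimax condition-number bias, among all functionals, at all unimodal elliptical densities simultaneously. This bias equals tan²(π/(4(1−ε))) for all ε in the plane, and for ε ≥ 0.48 in every dimension. In the remaining cases we give dimension-free bounds. For real-valued functions of shape in unimodal families, the centre too can be left unspecified at no cost. This yields the minimax bias for eigenvalue ratios and canonical correlations in closed form, for all dimensions and all ε.

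*Key words and phrases:* Adaptivity; Contamination neighbourhood; Elliptical densities; Minimax bias; Scatter matrix; Shape matrix

## 1 Introduction.

Principal components, canonical correlations and the hypothesis of sphericity involve a scatter matrix only up to a positive factor. Let $\mathcal S_k$, $k\ge2$, be the set of symmetric positive definite $k\times k$ matrices. The factor is usually removed by choosing a homogeneous function $S:\mathcal S_k\to(0,\infty)$ and splitting $\Sigma\in\mathcal S_k$ into a *scale* $\sigma=S(\Sigma)^{1/2}$ and a *shape matrix* $\Sigma/S(\Sigma)$. Common choices of $S(\Sigma)$ are $\Sigma_{11}$, $(\operatorname{tr}\Sigma)/k$, and $S_d(\Sigma):=|\Sigma|^{1/k}$, where $|\Sigma|$ is the determinant.

The reference model is elliptical. With $\|x\|_\Sigma:=(x'\Sigma^{-1}x)^{1/2}$, the observations have density
$$x\mapsto c_{k,f_1}|\Sigma|^{-1/2}f_1(\|x-\theta\|_\Sigma),\tag{1}$$
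where $\theta$ is the centre and $f_1$ the radial density. Bickel (1982) showed that, when the scale is unknown, not knowing $f_1$ has no asymptotic cost for inference on shape; see also Hallin and Paindaveine (2006). Paindaveine (2008) proved that not knowing the scale is free of cost as well if and only if $S=S_d$, and for this reason called $S_d$ canonical. Fortunati et al. (2025) give a geometric treatment. All these results are local and concern asymptotic variances at the model.

Robust scatter functionals, however, are designed for data of which a fraction $\varepsilon$ does not come from the model. In large samples the error is then dominated by bias. The benchmark is the theorem of Huber (1964): the median minimizes the maximum bias at every symmetric unimodal density, so that knowing the density is of no use.

To our knowledge, no such theorem is available for shape. Adrover (1998) proved that the functional of Tyler (1987) has minimax bias among M-functionals when the centre is known. But its breakdown point is only $1/k$ (Dümbgen and Tyler 2005). Projection functionals (Maronna et al. 1992) have dimension-free bias, and matrix depth attains the minimax rate (Chen et al. 2018). Adrover and Ruiz (2025) computed the maximum bias of the deepest scatter matrix at the normal; it breaks down at $\varepsilon=1/3$. Over all functionals, the available tools are the two-point lower bound of He and Simpson (1993) and minimum distance arguments that lose a factor of two (Donoho and Liu 1988).

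This paper solves the minimax bias problem for shape over all functionals and shows that the solution singles out the determinant. Our results are the following.

- (a) With known centre, the minimax bias for any loss is given by a geometric formula in which the radial density does not appear. Knowledge of $(\sigma,f_1)$ never reduces it if and only if $S=S_d$ and $f_1$ is non-increasing.
- (b) For the usual loss, the logarithm of the condition number, this bias is at least
$$\beta(\varepsilon):=2\log\tan\frac{\pi}{4(1-\varepsilon)}\tag{2}$$
and at most $2\beta(\varepsilon)$. It equals $\beta(\varepsilon)$ if $k=2$ or $0.48\le\varepsilon<1/2$. For small $\varepsilon$ it is below $1.32\,\beta(\varepsilon)$, uniformly in $k$.
- (c) For real-valued functions of shape and non-increasing radial densities, all of $\theta$, $\sigma$ and $f_1$ can be left unspecified at no cost. For general losses, an unspecified $\theta$ can have a cost.

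For $k\ge3$ and $\varepsilon<0.48$ we construct an exactly minimax functional, but we do not obtain its bias in closed form.

Section 2 sets up the problem and states the geometric formula. Section 3 presents and discusses the main results. All proofs are in Section 4.

## 2 Assumptions, notation, and the semiparametric minimax bias.

No differentiability, moment or finite information condition is needed. The following two assumptions hold throughout.

ASSUMPTION (A1). *The function $S:\mathcal S_k\to(0,\infty)$ satisfies $S(\lambda\Sigma)=\lambda S(\Sigma)$ for $\lambda>0$, and $S(I_k)=1$.*

ASSUMPTION (A2). *The function $f_1:(0,\infty)\to[0,\infty)$ is measurable, and $r^{k-1}f_1(r)$ is proportional to a probability density whose smallest median is one.*

Whatever $S$, we label a shape by its representative in $\mathcal V:=\{V\in\mathcal S_k:|V|=1\}$, a manifold of dimension $K:=k(k+1)/2-1$. Write $V(P)$ for the shape of an elliptical law $P$. We consider three families of laws of the form (1):

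- (i) the semiparametric family $\mathcal P$, in which $\theta=0$ and $\Sigma,f_1$ are arbitrary;
- (ii) the parametric family $\mathcal P_{S;\sigma,f_1}\subset\mathcal P$, in which $f_1$ and $S(\Sigma)=\sigma^2$ are specified;
- (iii) the unimodal family $\mathcal P^{\downarrow}$, in which $\theta,\Sigma$ are arbitrary and $f_1$ is any non-increasing radial density.

For $0<\varepsilon<1/2$, the neighbourhood $\mathcal N_\varepsilon(P)$ consists of the mixtures $(1-\varepsilon)P+\varepsilon H$ with $H$ arbitrary. Equivalently, it consists of the probability measures $Q\ge(1-\varepsilon)P$. A *loss* is any function $L:\mathbb A\times\mathcal V\to[0,\infty]$, where $\mathbb A$ is a set of actions. A *functional* is any map $T$ from probability measures to $\mathbb A$. The minimax bias in a family $\mathcal Q$ is
$$B_L(\varepsilon,\mathcal Q):=\inf_T\ \sup_{P\in\mathcal Q}\ \sup_{Q\in\mathcal N_\varepsilon(P)}L\big(T(Q),V(P)\big).\tag{3}$$

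The ellipsoids $E_V:=\{x:\|x\|_V<1\}$, $V\in\mathcal V$, all have the same volume. For nonempty $\mathcal A\subset\mathcal V$, put
$$v(\mathcal A):=\frac{\operatorname{vol}\big(\bigcup_{V\in\mathcal A}E_V\big)}{\operatorname{vol}(E_{I_k})},\qquad \operatorname{rad}_L(\mathcal A):=\inf_{a\in\mathbb A}\sup_{V\in\mathcal A}L(a,V).\tag{4}$$
An action attaining this infimum is called a Chebyshev centre of $\mathcal A$.

By a *cone* we mean a Borel subset of $\mathbb R^k\setminus\{0\}$ that is invariant under positive dilations. All laws in $\mathcal P$ with shape $V$ give a cone $C$ the same probability, namely $\Pi_V(C):=\operatorname{vol}(E_V\cap C)/\operatorname{vol}(E_V)$. The corresponding law of the direction has density $u\mapsto\|u\|_V^{-k}$ with respect to the uniform law on the unit sphere. Define
$$\mathcal A_\varepsilon(Q):=\{V\in\mathcal V:(1-\varepsilon)\Pi_V(C)\le Q(C)\text{ for every cone }C\}.\tag{5}$$
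This set depends on $Q$ only through the law of the direction $X/\|X\|$.

**Theorem 2.1** *For every $k\ge2$, every loss $L$ and every $\varepsilon\in(0,1/2)$,*
$$B_L(\varepsilon,\mathcal P)=\sup\Big\{\operatorname{rad}_L(\mathcal A):v(\mathcal A)\le\frac1{1-\varepsilon}\Big\}.\tag{6}$$
*Any functional that returns a Chebyshev centre of $\mathcal A_\varepsilon(Q)$, whenever this set is nonempty, attains (6).*

Taking a Chebyshev centre of the parameter values compatible with the data is the standard device of optimal recovery (Micchelli and Rivlin 1977). What is specific to shape is the description of the sets of values that contamination can make indistinguishable.

## 3 Exact adaptivity of the canonical shape.

A statistician who knows $\sigma$ and $f_1$ can also use the lengths of the observations to rule out shapes. Hence $B_L(\varepsilon,\mathcal P_{S;\sigma,f_1})\le B_L(\varepsilon,\mathcal P)$. We say that *exact adaptivity* holds at $(S,\sigma,f_1)$ if this is an equality for every loss $L$ and every $\varepsilon\in(0,1/2)$.

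**Theorem 3.1** *Let $k\ge2$ and $\sigma>0$. Exact adaptivity holds at $(S,\sigma,f_1)$ if and only if $S=S_d$ and $f_1$ is almost everywhere equal to a non-increasing function.*

In the canonical parametrization, the normal, Student, power-exponential and uniform models thus have the same minimax bias, and share minimax functionals that discard the lengths altogether. The asymptotic theory is different in this respect: both its efficiency bound and its efficient procedures depend on $f_1$.

The necessity part uses the quantifier over all losses. Its proof shows that, under any other normalization, knowing the scale keeps some pair of shapes distinguishable at a contamination level at which they could otherwise be confused.

The customary loss for shape, with $\mathbb A=\mathcal V$, is
$$d(V,W):=\log\frac{\lambda_{\max}(V^{-1}W)}{\lambda_{\min}(V^{-1}W)}.\tag{7}$$
It is a metric on $\mathcal V$, and its formula is unaffected by rescaling either argument. Put $b_k(\varepsilon):=B_d(\varepsilon,\mathcal P)$. A functional is *equivariant* if replacing $X$ by $GX$, with $G$ invertible, turns $T$ into a multiple of $GTG'$. We require this on the union of the neighbourhoods under consideration.

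**Theorem 3.2** *Let $k\ge2$ and $\varepsilon\in(0,1/2)$. There is an equivariant functional, depending only on $\varepsilon$ and on the law of the direction, whose maximum bias over $\mathcal P$ is $b_k(\varepsilon)$. It is minimax in every family $\mathcal P_{S_d;\sigma,f_1}$ with non-increasing $f_1$. Moreover:*

*(i) $\beta(\varepsilon)\le b_k(\varepsilon)\le2\beta(\varepsilon)$.*

*(ii) $b_2(\varepsilon)=\beta(\varepsilon)$. For $k=2$, one equivariant functional of the direction attains this value for all $\varepsilon\in(0,1/2)$ at once.*

*(iii) $b_k(\varepsilon)=\beta(\varepsilon)$ for every $k$ if $\varepsilon\ge0.48$.*

*(iv) $b_k(\varepsilon)\le\sqrt{2\pi e}\,\varepsilon+c\,\varepsilon^2$ for every $k$ if $\varepsilon\le1/4$, where $c$ is an absolute constant.*

Part (ii) is a full analogue of Huber's theorem for bivariate shape. At $\varepsilon=0.1$, $0.25$ and $0.4$, the minimax condition numbers $e^{\beta(\varepsilon)}$ are about $1.42$, $3$ and $13.9$.

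Since $\beta(\varepsilon)=\pi\varepsilon+O(\varepsilon^2)$, the slope of the minimax bias at zero lies between $\pi$ and $\sqrt{2\pi e}\approx4.13$ in every dimension. Tyler's functional, whose influence function at a spherical law is $(k+2)(uu'-I_k/k)$, has slope at least $k+2$. We conjecture that $b_k=\beta$ for all $k$; the threshold $0.48$ comes from our proof.

We next leave the centre unspecified.

**Theorem 3.3** *(i) Let $k\ge2$, $\varepsilon\in(0,1/2)$, and $L(a,V)=|a-\psi(V)|$, $a\in\mathbb R$, for an arbitrary $\psi:\mathcal V\to\mathbb R$. For all $\sigma$ and all non-increasing $f_1$,*
$$B_L(\varepsilon,\mathcal P^{\downarrow})=B_L(\varepsilon,\mathcal P_{S_d;\sigma,f_1})=\frac12\sup\Big\{|\psi(V)-\psi(W)|:v(\{V,W\})\le\frac1{1-\varepsilon}\Big\}.$$
*This value is $\beta(\varepsilon)$ for $\psi=\log(\lambda_i/\lambda_j)$, $i<j$, where $\lambda_1\ge\dots\ge\lambda_k$ are the eigenvalues of $V$. It is also $\beta(\varepsilon)$ for $\psi=\log\{(1+r_j)/(1-r_j)\}$, where $r_j$ is the $j$th largest canonical correlation between two complementary groups of variables.*

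*(ii) For every $k$ and $\varepsilon\in(0,1/2)$, $\beta(\varepsilon)\le B_d(\varepsilon,\mathcal P^{\downarrow})\le2\beta(\varepsilon)$. If $\varepsilon\ge0.48$, then $B_d(\varepsilon,\mathcal P^{\downarrow})\le\beta(\varepsilon)+10(1-2\varepsilon)$.*

*(iii) For $k=2$, there are $\varepsilon\in(0,1/2)$ and a loss $L$ with $B_L(\varepsilon,\mathcal P)=0$ and $B_L(\varepsilon,\mathcal P^{\downarrow})=1$.*

Part (i) is the robust version of the full adaptivity of Paindaveine (2008), in which $\theta$, $\sigma$ and $f_1$ are all nuisance parameters. It covers eigenvalue ratios in principal component analysis, canonical correlations, and the non-sphericity index $\log(\lambda_1/\lambda_k)$. Part (iii) shows that the known centre cannot be dropped from Theorem 3.1, although location and shape are orthogonal for Fisher information.

Finally, the set (5) is empty at empirical measures. A relaxed version shows that $b_k(\varepsilon)$ is nevertheless the exact large-sample limit of accuracy.

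**Theorem 3.4** *Let $0<\varepsilon<\varepsilon'<1/2$ and $0<\alpha<1$. Consider $n$ independent observations from $Q\in\mathcal N_\varepsilon(P)$.*

*(i) There is an absolute constant $c$ such that, if $n\ge c\,k^4\{k^4\log k+\log(1/\alpha)\}/(\varepsilon'-\varepsilon)^2$, some estimator $\hat V$ based on the directions satisfies $d(\hat V,V(P))\le b_k(\varepsilon')$ with probability at least $1-\alpha$, for all $P\in\mathcal P$ and all such $Q$. Moreover, $b_k(\varepsilon')\downarrow b_k(\varepsilon)$ as $\varepsilon'\downarrow\varepsilon$.*

*(ii) For any $n$, any estimator $\hat V$, any $\sigma$ and any non-increasing $f_1$, there are $P\in\mathcal P_{S_d;\sigma,f_1}$ and $Q\in\mathcal N_\varepsilon(P)$ under which $d(\hat V,V(P))\ge b_k(\varepsilon)$ with probability at least $1/(K+1)$.*

We make no claim that this sample size is optimal or that the estimator is easy to compute.

## 4 Proofs.

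The following lemma identifies $v(\mathcal A)$ both with a quantity that involves directions only and with the mass of the upper envelope of the densities.

**Lemma 4.1** *(i) For distinct $V_1,\dots,V_m\in\mathcal V$ and disjoint cones $C_1,\dots,C_m$,*
$$\sum_i\Pi_{V_i}(C_i)\le v(\{V_1,\dots,V_m\}).$$
*Equality holds for $C_i=\{x\ne0:\|x\|_{V_i}<\|x\|_{V_j}\text{ for all }j\ne i\}$.*

*(ii) Let $g$ be non-increasing and right-continuous on $(0,\infty)$, with $x\mapsto g(\|x\|)$ a probability density. Then $\int\sup_{V\in\mathcal A}g(\|x\|_V)\,dx=v(\mathcal A)$ for every nonempty $\mathcal A\subset\mathcal V$.*

PROOF OF LEMMA 4.1. (i) The sets $E_{V_i}\cap C_i$ are disjoint subsets of $\bigcup_iE_{V_i}$. For the stated cones they cover this union up to a null set.

(ii) For $t>0$ we have $\{g>t\}=(0,r_t)$ with $0\le r_t<\infty$. Apart from the origin, the supremum exceeds $t$ exactly on the open set $r_t\bigcup_{V\in\mathcal A}E_V$. The integral is therefore $v(\mathcal A)\operatorname{vol}(E_{I_k})\int_0^\infty r_t^k\,dt$. Taking $\mathcal A=\{I_k\}$ shows that the factor multiplying $v(\mathcal A)$ is one. □

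PROOF OF THEOREM 2.1. For distinct $V_1,\dots,V_m\in\mathcal A_\varepsilon(Q)$, the cones giving equality in Lemma 4.1(i) yield
$$(1-\varepsilon)\,v(\{V_1,\dots,V_m\})\le\sum_iQ(C_i)\le1.$$
A union of open ellipsoids equals a countable subunion, so $v(\mathcal A_\varepsilon(Q))\le1/(1-\varepsilon)$. If $Q\in\mathcal N_\varepsilon(P)$ with $P\in\mathcal P$, then $V(P)\in\mathcal A_\varepsilon(Q)$. Choosing for each $Q$ an action that attains, or nearly attains, $\operatorname{rad}_L(\mathcal A_\varepsilon(Q))$ proves "$\le$" in (6).

For the reverse inequality, fix $\sigma$ and a non-increasing $f_1$. The densities in $\mathcal P_{S_d;\sigma,f_1}$ are $p_V(x)=g(\|x\|_V)$, with one function $g$ as in Lemma 4.1(ii). Suppose that $v(\mathcal A)\le1/(1-\varepsilon)$. Then $\sup_{V\in\mathcal A}p_V/v(\mathcal A)$ is a probability density, and it is at least $(1-\varepsilon)p_V$ for every $V\in\mathcal A$. At this single law, any functional incurs a worst loss of at least $\operatorname{rad}_L(\mathcal A)$. The right side of (6) is thus a lower bound for $B_L(\varepsilon,\mathcal P_{S_d;\sigma,f_1})$, and hence for $B_L(\varepsilon,\mathcal P)$. □

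PROOF OF THEOREM 3.1. Sufficiency was established in the preceding proof. For necessity, write the densities in $\mathcal P_{S;\sigma,f_1}$ as $p_V(x)=g_V(\|x\|_V)$, where
$$g_V(r)=c_{k,f_1}s_V^{-k}f_1(r/s_V),\qquad s_V=\sigma S(V)^{-1/2}.$$
Fix $V\ne W$ in $\mathcal V$. Since $1<v(\{V,W\})<2$, there is $\varepsilon\in(0,1/2)$ with $v(\{V,W\})=1/(1-\varepsilon)$.

Take $\mathbb A=\{V,W\}$, and let $L(V,W)=L(W,V)=1$ and $L=0$ otherwise. By Theorem 2.1, $B_L(\varepsilon,\mathcal P)=1$. If the neighbourhoods of $p_V$ and $p_W$ were disjoint, the parametric bias would be zero. Exact adaptivity therefore forces them to meet. With $C=\{x:\|x\|_V<\|x\|_W\}$, Lemma 4.1(i) then gives
$$\int\max(p_V,p_W)\le\frac1{1-\varepsilon}=\int_Cp_V+\int_{C^c}p_W.$$
Hence $p_V\ge p_W$ a.e. on $C$, and $p_V\le p_W$ a.e. on $C^c$.

Put $\Delta_\pm(q):=\int_0^\infty(g_V(r)-g_W(qr))_\pm\,r^{k-1}dr$. These functions are continuous, because dilations act continuously on $L^1$. On the unit sphere, the continuous function $q(u):=\|u\|_W/\|u\|_V$ has range $[q_-,q_+]$, with $q_-<1<q_+$ because $|V|=|W|$. In polar coordinates, the inequalities above say that $\Delta_-(q(u))=0$ for a.e. $u$ with $q(u)>1$, and $\Delta_+(q(u))=0$ for a.e. $u$ with $q(u)<1$. By continuity, $\Delta_-=0$ on $[1,q_+]$ and $\Delta_+=0$ on $[q_-,1]$.

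Taking $q=1$ gives $g_V=g_W$ a.e., so $s_V=s_W$ by (A2). Thus $S$ is constant on $\mathcal V$, and $S=S_d$ by (A1). It also follows that $f_1(qr)\le f_1(r)$ for a.e. $r$, first for each $q\in[1,q_+]$ and then, by iteration, for each $q\ge1$. The averages $r\mapsto h^{-1}\int_0^hf_1(re^t)\,dt$ are therefore non-increasing. They converge a.e. to $f_1$ as $h\downarrow0$. □

From now on, write $\operatorname{rad}:=\operatorname{rad}_d$ and $\omega(s):=(4/\pi)\arctan(e^{-s/4})$. The function $\omega$ is strictly decreasing, and
$$2-\omega(2\beta(\varepsilon))=\frac1{1-\varepsilon}.\tag{8}$$
Both $v$ and $d$ are invariant under linear changes of coordinates. The proof of Theorem 3.2 needs three further lemmas.

**Lemma 4.2** *Let $s=d(V,W)>0$. There is a cone $C=\{x:|a'x|>|b'x|\}$ with $\Pi_V(C)=\omega(s)/2$ and $\Pi_W(C)=1-\omega(s)/2$. Consequently $v(\{V,W\})\ge2-\omega(s)$. Equality holds if $V^{-1}W$ has eigenvalues $e^{s/2},1,\dots,1,e^{-s/2}$.*

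PROOF OF LEMMA 4.2. Choose coordinates in which $V=I_k$ and $W$ is diagonal with non-increasing entries. Take $C=\{|x_1|>e^{s/4}|x_k|\}$. The ratio $x_k/x_1$ is standard Cauchy under $\Pi_V$, and $e^{s/2}x_k/x_1$ is standard Cauchy under $\Pi_W$. This gives the two probabilities, and Lemma 4.1(i) gives the inequality. For the stated eigenvalues, $C=\{\|x\|_W<\|x\|_V\}$, which is the equality case of that lemma. □

Let $V_1\#V_2$ denote the matrix geometric mean. It is the midpoint of $V_1$ and $V_2$ for the affine-invariant Riemannian metric on $\mathcal V$. We use two standard facts (Bhatia 2007, Chapters 4 and 6): the geometric mean is monotone in each argument for the Loewner order, and squared Riemannian distance is strongly convex along geodesics.

**Lemma 4.3** *(i) $d(V,V_1\#V_2)\le\{d(V,V_1)+d(V,V_2)\}/2$.*

*(ii) $\operatorname{rad}(\mathcal A)$ is the supremum of the radii of the subsets of $\mathcal A$ with at most $K+1$ elements. If it is finite, $\mathcal A$ has a Chebyshev centre.*

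*(iii) A point can be selected equivariantly from every nonempty intersection of closed $d$-balls.*

PROOF OF LEMMA 4.3. We have $d(V,W)\le r$ if and only if $mV\le W\le e^rmV$ for some $m>0$. Part (i) follows from monotonicity, since $(m_1V)\#(m_2V)=\sqrt{m_1m_2}\,V$.

The same description shows that closed balls become compact convex subsets of a $K$-dimensional affine space when their elements are rescaled to have trace one. Helly's theorem and compactness give (ii).

For (iii), the intersection $Z$ is compact and, by (i), geodesically convex. Select the point of $Z$ that minimizes the largest Riemannian distance to the points of $Z$. It is unique by strong convexity, and hence equivariant. □

The matrix $M$ in the next lemma is a quadratic analogue of the Steiner point of a convex body (see Schneider 2014).

**Lemma 4.4** *Let $\mathcal H$ be a finite set of symmetric $k\times k$ matrices and let $Z\sim N(0,I_k)$. Put*
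$$h(z):=\max_{H\in\mathcal H}(z'Hz-\operatorname{tr}H),\qquad w:=\mathrm Eh(Z),\qquad M:=\tfrac12\mathrm E[h(Z)(ZZ'-I_k)].$$
*Then $-c_-wI_k\le M-H\le c_+wI_k$ for all $H\in\mathcal H$, where $c_\pm$ are positive absolute constants with $c_++c_-=\sqrt{2\pi e}/2$.*

PROOF OF LEMMA 4.4. Fix $H\in\mathcal H$ and a unit vector $a$. Let $g(z):=h(z)-(z'Hz-\operatorname{tr}H)$ and $G(t):=\mathrm E[g(Z)\mid a'Z=t]$. The function $G$ is even and nonnegative, and grows at most quadratically. With $q(t):=t^2-1$ and $\xi\sim N(0,1)$,
$$\mathrm EG(\xi)=w,\qquad a'(M-H)a=\tfrac12\mathrm E[G(\xi)q(\xi)].$$

Let $O_sg(z):=\mathrm Eg(e^{-s}z+\sqrt{1-e^{-2s}}Z)$ be the Ornstein–Uhlenbeck semigroup. It multiplies every centred quadratic form by $e^{-2s}$. Since $g$ is a maximum of such forms, $O_sg\ge e^{-2s}g$. Conditioning on $a'Z$ gives the one-dimensional inequality $O_sG\ge e^{-2s}G$. We may replace $G$ by $O_\eta G$ and let $\eta\downarrow0$ at the end. So we can assume that $G$ is smooth, with derivatives of polynomial growth. Differentiating at $s=0$, with dots denoting derivatives in $t$, we obtain
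$$\ddot G-t\dot G+2G\ge0.$$

Let $\phi$ be the standard normal density and put $N:=\phi\,(q\dot G-\dot qG)$. Then $\dot N=\phi\,q\,(\ddot G-t\dot G+2G)$. Thus $N$ is non-increasing on $(0,1)$ and non-decreasing on $(1,\infty)$. As $N(0)=N(\infty)=0$, we get $N\le0$, so $G/q$ is non-increasing on each of these intervals.

On each of the sets $\{q>0\}$ and $\{q<0\}$, the ratio $G/|q|$ is therefore a non-increasing function of $|q|$. Chebyshev's association inequality for the measures $q_\pm\phi\,dt$ yields
$$\mathrm E[G(\xi)q_\pm(\xi)]\le2c_\pm w,\qquad c_\pm:=\frac{\mathrm Eq_\pm^2(\xi)}{2\,\mathrm Eq_\pm(\xi)}.$$
The matrix inequalities follow from $-q_-\le q\le q_+$. Finally, $\mathrm Eq_\pm(\xi)=2\phi(1)$ and $\mathrm Eq^2(\xi)=2$, so $c_++c_-=1/(2\phi(1))=\sqrt{2\pi e}/2$. □

PROOF OF THEOREM 3.2. Write $\beta=\beta(\varepsilon)$, and call $\mathcal A$ *admissible* if $v(\mathcal A)\le1/(1-\varepsilon)$.

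(i) By Lemma 4.2 and (8), admissible sets have diameter at most $2\beta$, and there is an admissible pair at distance exactly $2\beta$. Both bounds now follow from (6). The Chebyshev centres of a nonempty $\mathcal A_\varepsilon(Q)$ form a nonempty intersection of closed balls. Selecting one by Lemma 4.3(iii) gives the equivariant functional in the statement, which is minimax by Theorems 2.1 and 3.1.

(ii) Let $k=2$. For a law $Q$, let $\varepsilon_Q(V)$ be the smallest $e\in[0,1]$ such that $(1-e)\Pi_V\le Q$ on cones. We claim that the balls
$$\{W:d(W,V)\le\beta(\varepsilon_Q(V))\},\qquad V\in\mathcal V,\ \varepsilon_Q(V)<1/2,$$
have a common point. Selecting one by Lemma 4.3(iii) then defines a functional with maximum bias at most $\beta(\varepsilon)$ for every $\varepsilon$, as required.

By compactness it suffices to treat finitely many shapes $V_i$. Put $\varepsilon_i:=\varepsilon_Q(V_i)$, and suppose that the minimum of $W\mapsto\max_i\{d(W,V_i)-\beta(\varepsilon_i)\}$ is positive. Choose coordinates in which it is attained at $I_2$, and keep only the indices that attain the maximum there. For these, $d_i:=d(I_2,V_i)>\beta(\varepsilon_i)\ge0$.

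Describe a direction by twice its polar angle, $\tau\in\mathbb R/2\pi\mathbb Z$, and let $\tau_i$ correspond to the major axis of $V_i$. For
$$H=\begin{pmatrix}\cos\tau&\sin\tau\\ \sin\tau&-\cos\tau\end{pmatrix},$$
the derivative of $t\mapsto d(e^{tH},V_i)$ at zero is $-2\cos(\tau-\tau_i)$. By minimality, the $\tau_i$ do not lie in an open half circle.

We now adapt the nearest-point argument which shows that segments minimize mean width for given circumradius (Linhart 1977). Discard repeated $\tau_i$, and let $J_i$ be the arc of points nearest to $\tau_i$. It extends at most $\pi/2$ on each side of $\tau_i$. Under $\Pi_{V_i}$, the density of $\tau$ with respect to the uniform law is
$$\{\cosh(d_i/2)-\sinh(d_i/2)\cos(\tau-\tau_i)\}^{-1},$$
which decreases with the distance from $\tau_i$. Its average over $J_i$ is thus at least its average over the half circle centred at $\tau_i$. The latter is $(4/\pi)\arctan(e^{d_i/2})$, which exceeds $1/(1-\varepsilon_i)$. Hence
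$$1\ge\sum_i(1-\varepsilon_i)\Pi_{V_i}(\tau\in J_i)>\sum_i\frac{\operatorname{length}(J_i)}{2\pi}=1,$$
a contradiction.

(iii) Put $\eta:=\omega(2\beta)=2-1/(1-\varepsilon)$, so that $\eta\le1/13$. By Lemma 4.3(ii), it suffices to show that every finite admissible $\mathcal A$ has radius at most $\beta$. Let $V_1,V_2\in\mathcal A$ attain its diameter $D\le2\beta$, and suppose that $d(V_3,V_1\#V_2)>\beta$ for some $V_3\in\mathcal A$. Label the points so that
$$\delta:=d(V_1,V_3)\le\delta':=d(V_2,V_3)\le D.$$
By Lemma 4.3(i), $\delta+\delta'>2\beta$, and so $y:=e^{\delta/4}>1$. Concavity of the arctangent gives
$$\omega(D)\le\omega(\delta')<\omega(2\beta-\delta)\le y\eta.\tag{9}$$
Put $t(y):=1-\omega(\delta)=(4/\pi)\arctan y-1$. This function is concave, with $t(1)=0$, $t(1.2)>0.115$ and $t(4)>1-1/\pi$.

We first show that $y<1.2$. By Lemma 4.2, two ellipsoids at distance $s$ overlap in at most a fraction $\omega(s)$ of their volume. Bonferroni's inequality then gives
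$$2-\eta\ge3-\omega(\delta)-\omega(\delta')-\omega(D).\tag{10}$$
If $y\ge4$, each of the three overlaps is less than $1/\pi$, which contradicts (10). So $y<4$. By (9) and (10),
$$t(y)<\eta(2y-1).\tag{11}$$
But $t(y)>(2y-1)/13$ at $y=1.2$ and at $y=4$, and hence on $[1.2,4]$ by concavity. Thus $y<1.2$.

To exclude this remaining range, apply Lemma 4.2 twice to obtain cones $C$ and $U$ with
$$\Pi_{V_1}(C)=1-\Pi_{V_2}(C)=\omega(D)/2,\qquad(\Pi_{V_3}-\Pi_{V_1})(U)=t(y).$$
Lemma 4.1(i), applied to the cones $(C\cup U)^c$, $C$ and $U\setminus C$, gives
$$2-\eta\ge2-\omega(D)+t(y)-(\Pi_{V_3}-\Pi_{V_1})(U\cap C).\tag{12}$$

The cone $U\cap C$ is defined by four linear forms. Membership in it therefore depends only on the direction of $Gx$, for some $m\times k$ matrix $G$ of rank $m\le4$. Under $\Pi_{V_1}$ and $\Pi_{V_3}$, this direction has the $m$-dimensional angular laws with shapes proportional to $GV_1G'$ and $GV_3G'$. These shapes are at distance at most $\delta$. Choose coordinates in which the first is $I_m$ and the second has eigenvalues $\mu_1\ge\dots\ge\mu_m$ with product one. The density of the second law with respect to the first is at most
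$$\mu_1^{m/2}=\prod_{j=2}^m(\mu_1/\mu_j)^{1/2}\le e^{3\delta/2}=y^6,$$
whatever $k$. Hence $(\Pi_{V_3}-\Pi_{V_1})(U\cap C)\le(y^6-1)\omega(D)/2$. With (9) and (12), this gives
$$t(y)<\frac1{13}\Big(\frac{y^7+y}2-1\Big).$$
The right side is convex, vanishes at $y=1$, and is less than $0.108$ at $y=1.2$. It is therefore at most $t(y)$ on $[1,1.2]$, a contradiction.

(iv) All implied constants below are absolute. By (i), we may assume that $\varepsilon$ is smaller than any given absolute constant. Let $\mathcal A$ be finite and admissible, in coordinates such that $I_k\in\mathcal A$. For $V\in\mathcal A$, put $H_V:=I_k-V^{-1}$ and $Y_V:=Z'H_VZ/2$. Then $e^{Y_V}$ is the likelihood ratio of $N(0,V)$ to $N(0,I_k)$. By Lemma 4.1(ii),
$$\mathrm E\max_{V\in\mathcal A}e^{Y_V}\le\frac1{1-\varepsilon},\qquad\mathrm E|e^{Y_V}-1|=2\{v(\{I_k,V\})-1\}\le4\varepsilon.$$

Gaussian polynomials of degree at most two satisfy $\|Y\|_4\le3\|Y\|_2$ (Janson 1997, Chapter 5). By the Paley–Zygmund inequality, $|Y_V|\ge\|Y_V\|_2/2$ with probability at least $1/144$. Since $|e^x-1|\ge\min(1,|x|)/2$, it follows that $\|Y_V\|_2=O(\varepsilon)$. Hence $\operatorname{tr}H_V^2=2\operatorname{Var}Y_V=O(\varepsilon^2)$. The identity $\log|I_k-H_V|=0$ then gives $\operatorname{tr}H_V=O(\varepsilon^2)$.

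Apply Lemma 4.4 to $\mathcal H=\{H_V:V\in\mathcal A\}$. By Jensen's inequality,
$$0\le w\le2\,\mathrm E\max_VY_V+O(\varepsilon^2)\le-2\log(1-\varepsilon)+O(\varepsilon^2)=2\varepsilon+O(\varepsilon^2).$$
As $0\in\mathcal H$, the operator norm of $M$ is $O(\varepsilon)$. Put $\Omega:=I_k-M$, so that $V^{-1}=\Omega+(M-H_V)$. For every $x\ne0$,
$$1-c_-w-O(\varepsilon^2)\le\frac{x'V^{-1}x}{x'\Omega x}\le1+c_+w+O(\varepsilon^2).$$
Thus $d(\Omega^{-1},V)\le\sqrt{2\pi e}\,\varepsilon+O(\varepsilon^2)$ for all $V\in\mathcal A$. Lemma 4.3(ii) and (6) complete the proof. □

PROOF OF THEOREM 3.3. Let $p,\tilde p$ be densities in $\mathcal P^{\downarrow}$ with shapes $V,W$. Then
$$\int\min(p,\tilde p)=\int_0^\infty\operatorname{vol}(\{p>t\}\cap\{\tilde p>t\})\,dt,$$
and the level sets are ellipsoids up to null sets. The intersection of translates of two symmetric convex sets has largest volume when their centres coincide (Anderson 1955). So the integral does not decrease when both centres are moved to zero. For the centred densities, integrating over the cones that give equality in Lemma 4.1(i) shows that $\int\max(p,\tilde p)\ge v(\{V,W\})$. For the original densities, it follows that
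$$\int\min(p,\tilde p)\le2-v(\{V,W\})\le\omega(d(V,W)).\tag{13}$$
Let $\mathcal A^{\downarrow}(Q)$ be the set of shapes of those $P\in\mathcal P^{\downarrow}$ for which $Q\in\mathcal N_\varepsilon(P)$. The maximum of finitely many such densities has integral at most $1/(1-\varepsilon)$. By (13), every pair in $\mathcal A^{\downarrow}(Q)$ is admissible.

(i) If the displayed supremum is finite, the midrange of $\psi$ over $\mathcal A^{\downarrow}(Q)$ has bias at most half of it. The matching lower bound in $\mathcal P_{S_d;\sigma,f_1}\subset\mathcal P^{\downarrow}$, finite or not, follows from Theorems 2.1 and 3.1.

By the Courant–Fischer formula, $\log(\lambda_i/\lambda_j)$ is 1-Lipschitz for $d$. So is $\log\{(1+r_j)/(1-r_j)\}$. Indeed, let $J$ be diagonal with entries $1$ on one group of variables and $-1$ on the other. Then $(1+r_j)/(1-r_j)$ is the $j$th largest eigenvalue associated with the Rayleigh quotient $x'Vx/x'JVJx$, and this quotient changes by a factor at most $e^{d(V,W)}$ when $V$ is replaced by $W$. In both cases the bias is thus at most $\beta$.

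For equality in the first case, take $V$ diagonal with widely separated entries, and obtain $W$ by multiplying the $i$th and $j$th entries by $e^{\beta}$ and $e^{-\beta}$. In the second case, take $V$ in canonical form, with $2\times2$ blocks having eigenvectors $(1,\pm1)'$ and widely separated eigenvalue ratios $(1+r_\ell)/(1-r_\ell)$. Obtain $W$ by multiplying the two eigenvalues of the $j$th block by $e^{\pm\beta}$. In both cases $\{V,W\}$ is admissible by Lemma 4.2, and $\psi(W)-\psi(V)=2\beta$.

(ii) The lower bound holds already in $\mathcal P_{S_d;\sigma,f_1}$. The bound $2\beta$ holds because $\mathcal A^{\downarrow}(Q)$ has diameter at most $2\beta$.

Now let $\varepsilon\ge0.48$, and repeat the proof of Theorem 3.2(iii) for a finite subset of $\mathcal A^{\downarrow}(Q)$. Inequality (10) remains valid by (13), since $\max_ip_i\ge\sum_ip_i-\sum_{i<j}\min(p_i,p_j)$. So if $d(V_3,V_1\#V_2)>\beta$, then $y<1.2$ and (11) holds. Concavity gives $0.575(y-1)\le t(y)<1.4\eta$, whence $\delta\le4(y-1)<10\eta$. Therefore
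$$d(V_3,V_1\#V_2)\le(\delta+\delta')/2\le\beta+5\eta\le\beta+10(1-2\varepsilon).$$
Lemma 4.3(ii) extends this bound to the radius of $\mathcal A^{\downarrow}(Q)$.

(iii) For small $\rho>0$, consider three ellipses of area $\pi\rho$ in the $(x,y)$-plane:
$$E_1=\{x^2+y^2/\rho^2<1\},\quad E_2=\{x^2/\rho^2+y^2<1\},\quad E_3=\{x^2+(y/\rho-3\rho x)^2<1\}.$$
Let $V_1,V_2,V_3$ be their shapes. Put $F:=E_1\cup E_3$ and $\tilde E_2:=E_2+(\rho,0)'$.

For $|x|\le2\rho$, the vertical section of $F$ is an interval with endpoints $\pm\rho+O(\rho^3)$ and length $2\rho\sqrt{1-x^2}+3\rho^2|x|$. Up to $O(\rho^6)$, the areas of $F$ in the strips $\{|x|<\rho\}$ and $\{0<x<2\rho\}$ are therefore $4\rho^2+\frac73\rho^4$ and $4\rho^2+\frac{10}3\rho^4$. Replacing these strips by $E_2$ and $\tilde E_2$ removes an area $\frac23\rho^4+O(\rho^6)$ in each case. Also $\operatorname{vol}(F)\le\pi\rho+3\rho^2$. For small $\rho$, it follows that
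$$\pi\rho<\operatorname{vol}(F\cup\tilde E_2)<\operatorname{vol}(F\cup E_2)<2\pi\rho.$$

Define $\varepsilon\in(0,1/2)$ by $1/(1-\varepsilon)=\operatorname{vol}(F\cup\tilde E_2)/(\pi\rho)$. Take $\mathbb A=\{1,2,3\}$ and $L(i,V)=\mathbf 1\{V=V_i\}$. No admissible set contains all three shapes, so $B_L(\varepsilon,\mathcal P)=0$. On the other hand, the uniform law on $F\cup\tilde E_2$ lies in the neighbourhoods of the uniform laws on $E_1$, $\tilde E_2$ and $E_3$. Hence $B_L(\varepsilon,\mathcal P^{\downarrow})=1$. □

PROOF OF THEOREM 3.4. By (6) and Lemma 4.3(ii), $b_k(\varepsilon)$ is the supremum of $\operatorname{rad}$ over admissible tuples $(V_0,\dots,V_K)$ with $V_0=I_k$. Both $v$ and $\operatorname{rad}$ are continuous functions of the tuple. By Lemma 4.2, the admissible tuples form a compact set. The corresponding sets for $\varepsilon'$ decrease to it as $\varepsilon'\downarrow\varepsilon$. So the supremum is attained, and $b_k(\varepsilon')\downarrow b_k(\varepsilon)$.

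For (ii), take a maximizing tuple and the law $Q$ constructed for it in the proof of Theorem 2.1. Every value of $\hat V$ is at distance at least $b_k(\varepsilon)$ from some $V_i$. For at least one $i$, this happens with probability at least $1/(K+1)$.

For (i), let $\mathcal C$ be the class of intersections of $K$ cones of the form $\{x:x'Hx>0\}$, with $H$ symmetric. The class of these cones has VC dimension at most $K+1$. Hence $\mathcal C$ has VC dimension $\nu=O(k^4\log k)$ (Blumer et al. 1989, Lemma 3.2.3). The empirical measure $Q_n$ satisfies
$$\sup_{C\in\mathcal C}|Q_n(C)-Q(C)|\le c'\{(\nu+\log(1/\alpha))/n\}^{1/2}$$
with probability at least $1-\alpha$, for an absolute constant $c'$ (Devroye and Lugosi 2001, Chapters 2–4). For $c$ large enough, the right side is at most $\gamma:=(\varepsilon'-\varepsilon)/(K+1)$. On this event, $V(P)$ belongs to
$$\hat{\mathcal A}:=\{V\in\mathcal V:(1-\varepsilon)\Pi_V(C)\le Q_n(C)+\gamma\text{ for all }C\in\mathcal C\}.$$
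Restricting to rational matrices $H$ does not change this set, so it is defined by countably many measurable constraints.

For between two and $K+1$ distinct elements of $\hat{\mathcal A}$, the cones giving equality in Lemma 4.1(i) belong to $\mathcal C$. These elements therefore satisfy
$$v\le\frac{1+\varepsilon'-\varepsilon}{1-\varepsilon}\le\frac1{1-\varepsilon'}.$$
By Lemma 4.3(ii), $\operatorname{rad}(\hat{\mathcal A})\le b_k(\varepsilon')$ whenever $\hat{\mathcal A}$ is nonempty. Let $\hat V$ be the Chebyshev centre selected by Lemma 4.3(iii) in that case, and $I_k$ otherwise. □
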